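# Covariate adjustment by constrained ℓ₁ minimization beyond square-root sparsity

Claude

*Autonomous unpublished manuscript*

## Summary

The first stage of covariate-adjusted precision matrix estimation is a multivariate Dantzig selector, which makes the residuals nearly uncorrelated with every covariate in the sample. We ask whether it does so in the population, as elementwise error bounds and support recovery require. This is known when each response depends on $s=o\{(n/\log q)^{1/2}\}$ of the $q$ covariates. We show that the restriction is a real limit of the estimator, by finding the exact order of its worst-case elementwise error over Gaussian designs. On a design with one equicorrelated block it sets to zero a coefficient of order $s\log q/n$, although the lasso has error of order $(\log q/n)^{1/2}$. The restriction is not a limit of the problem. Solving the same linear program on $T$ successive batches, with a slowly widening constraint, restores the elementwise rate up to sparsity $n^{1-2^{-T}}$, and $O(\log\log n)$ batches restore it up to linear sparsity, in both cases apart from logarithmic factors. The covariates need only have sub-Gaussian margins, and their covariance matrix may be unknown and have unbounded eigenvalues. Under a minimum signal condition, the oracle rates for the precision matrix also extend to nearly linear sparsity.

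*Some key words:* Constrained ℓ₁ minimization; Dantzig selector; Gaussian graphical model; Lasso; Multivariate regression; Support recovery.

## 1. Introduction

A genetic variant that acts on two genes makes their expression levels dependent, whether or not the genes interact. Gene networks are therefore often estimated after regressing $p$ expression levels on $q$ markers. Cai et al. (2013) carry out this regression with the Dantzig selector of Candès & Tao (2007). If each gene has $s$ regulators and the inverse covariance matrix of the markers has absolute row sums at most $N$, they prove that every coefficient is estimated to within a multiple of $Nr_n$, where $r_n=\{\log(pq)/n\}^{1/2}$. Their assumptions on the markers are weak: only the margins must be sub-Gaussian, and the largest eigenvalue is unrestricted, as is appropriate under population structure. Their sparsity assumption, $Nsr_n=o(1)$, is strong. It allows about $n^{1/2}$ regulators per gene, whereas consistent prediction allows nearly $n$. The later analysis of this model by Chen et al. (2016) also requires square-root sparsity for the precision matrix.

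There are good reasons to suspect that this restriction comes only from the proof. The Dantzig selector and the lasso satisfy parallel risk bounds (Bickel et al., 2009), including elementwise bounds under coherence or cone invertibility conditions (Lounici, 2008; Ye & Zhang, 2010). They coincide on some designs (Meinshausen et al., 2007), although Efron et al. (2007) found the Dantzig selector less stable numerically. For Gaussian designs, the lasso is known to pass the square-root barrier, under an irrepresentable condition (Wainwright, 2009) or under two-sided eigenvalue conditions (Javanmard & Montanari, 2018; Bellec & Zhang, 2022). The last two papers rely on normality, and Javanmard & Montanari (2018) remark that other designs call for new ideas. For designs with independent entries, support recovery and elementwise estimation at nearly linear sparsity are studied by Ndaoud & Tsybakov (2020) and Chen et al. (2026). We know of no such result for non-Gaussian covariates with general unknown dependence.

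In this paper we show first that the suspicion is wrong. Over Gaussian designs, the worst-case elementwise error of the Dantzig selector is of order
$$Nr_n+N^{3/2}sr_n^2,$$
while the error of the lasso is $O(Nr_n)$. The two estimators can thus differ by a polynomial factor on designs that satisfy the restricted eigenvalue condition. We then give a sequence of linear programs that attains the rate $Nr_n$ under the design assumptions of Cai et al. (2013), whenever $Ns$ is below $n$ by a polylogarithmic factor. No estimator has a finite error bound when $Ns\geqslant2n$. Finally, we apply the result to the precision matrix. The paper is theoretical and reports no numerical experiments.

## 2. Sequential covariate adjustment

### 2·1. *The model and the one-step estimator*

We observe independent copies $(x_k,y_k)$ $(k=1,\ldots,n)$ of
$$y=\Gamma_0x+z,\tag{1}$$
where $\Gamma_0=(\gamma_{ij})$ is $p\times q$, and $x$ and $z$ are independent with covariance matrices $\Sigma_x$ and $\Omega_0^{-1}$. Both have mean zero, which can be arranged by differencing pairs of observations. Throughout, $pq\geqslant n$, $L=\log(pq)$ and $r_n=(L/n)^{1/2}$.

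We write $|\cdot|_1$, $|\cdot|_2$ and $|\cdot|_\infty$ for elementwise norms. The largest absolute row sum, the spectral norm and the Frobenius norm are $\|\cdot\|_{L_\infty}$, $\|\cdot\|_2$ and $\|\cdot\|_F$.

The rows of $\Gamma_0$ are estimated separately. Fix a response $i$, let $\gamma^{\mathrm T}$ be its row, and put $S=n^{-1}\sum_kx_kx_k^{\mathrm T}$ and $S_{xy}=n^{-1}\sum_kx_ky_{ki}$. The estimator of Cai et al. (2013) is
$$\hat\gamma^{D}\in\arg\min\{|\beta|_1:\ |S_{xy}-S\beta|_\infty\leqslant\lambda\}.\tag{2}$$
They centre the data first; for Gaussian data this amounts to losing one observation.

For a new observation and any estimate $\hat\Gamma$, the covariance between $y-\hat\Gamma x$ and $x$ is $(\Gamma_0-\hat\Gamma)\Sigma_x$. The constraint in (2) bounds the sample version of this matrix. The population version controls the coefficients, because
$$|\hat\Gamma-\Gamma_0|_\infty\leqslant\|\Sigma_x^{-1}\|_{L_\infty}\,|(\hat\Gamma-\Gamma_0)\Sigma_x|_\infty.\tag{3}$$

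### 2·2. *Sequential estimation of* $\Gamma_0$

Take $T\geqslant2$ disjoint batches, the first two of size $\lfloor n/3\rfloor$ and the others of size $\lfloor n/(3T)\rfloor$. Let $S_t$ and $S_{xy,t}$ be the versions of $S$ and $S_{xy}$ in batch $t$. Set $\lambda_1=\lambda$ and $\lambda_t=(3+t/T)\lambda$ for $t\geqslant2$. For $t=1,\ldots,T$, compute
$$d_t\in\arg\min\{|d|_1:\ |b_t-S_td|_\infty\leqslant\lambda_t\},\tag{4}$$
where
$$b_1=S_{xy,1},\qquad b_2=S_{xy,2}-S_2d_1,\qquad b_t=b_{t-1}-S_td_{t-1}\quad(t\geqslant3).\tag{5}$$
Ties are broken by a fixed measurable rule, and $d_t=0$ if (4) is infeasible. The $i$th row of the sequential estimator $\hat\Gamma$ is $\hat\gamma=d_1+\cdots+d_T$.

The first step is (2). Each later step measures on new data the covariance that remains, and makes the smallest correction that removes it. The procedure does not require $s$, $N$ or $\Sigma_x$ to be known.

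Correcting a residual on independent batches recalls the golfing scheme of Gross (2011), and (5) is a recursive gradient estimate of the kind used by Nguyen et al. (2017). The feature on which our analysis rests is the widening of $\lambda_t$, which makes the corrections shrink quadratically. The multi-stage Dantzig selector of Liu et al. (2012) is different: it reuses one sample and removes the penalty from selected variables.

### 2·3. *Estimation of* $\Omega_0$ *after refitting*

To estimate $\Omega_0$, divide the sample into four equal parts. On the first, compute $\hat\Gamma$ and select the entries that exceed a threshold $t_n$ in absolute value. On the second and third parts, regress each response on its selected covariates by least squares, giving $\tilde\Gamma$ and $\check\Gamma$. Let $S_{yy}$ be the symmetric part of the average of $(y_k-\tilde\Gamma x_k)(y_k-\check\Gamma x_k)^{\mathrm T}$ over the fourth part. Refitting on new data follows Fan et al. (2012), and the use of two independent fits follows Newey & Robins (2018).

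The last step is that of Cai et al. (2011). Compute
$$\hat\Omega_1\in\arg\min\{|\Omega|_1:\ |I-S_{yy}\Omega|_\infty\leqslant\tau_n\},\tag{6}$$
and form $\hat\Omega$ by giving entries $(i,j)$ and $(j,i)$ whichever of their two values is smaller in magnitude.

## 3. Rates of convergence for the coefficient matrix

### 3·1. *The exact rate of the one-step estimator*

Write $\|\xi\|_{\psi_2}=\inf\{t>0:E\exp(\xi^2/t^2)\leqslant2\}$. We use the following conditions, which are those placed on the regression by Cai et al. (2013).

*Condition* 1. For a constant $K\geqslant1$, we have $\|x_j\|_{\psi_2}\leqslant K$ and $\|z_i\|_{\psi_2}\leqslant K$ for all $i$ and $j$.

*Condition* 2. For some $0\leqslant\delta<1$, we have $\max_i\sum_j|\gamma_{ij}|^\delta\leqslant s$, where $0^0=0$.

*Condition* 3. The matrix $\Sigma_x$ is invertible and $\|\Sigma_x^{-1}\|_{L_\infty}\leqslant N$.

Both $s$ and $N$ may grow with $n$. Define the effective sparsity $s_*=s(Nr_n)^{-\delta}$. Theorems 1–3 of Cai et al. (2013) assume in addition that
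$$Ns_*r_n=o(1).\tag{7}$$

Let $\mathcal G(s,N)$ be the class of models with $p=1$, $z\sim N(0,1)$ and $x\sim N(0,\Sigma_x)$, in which every $x_j$ has variance at most one and Conditions 2 and 3 hold with $\delta=0$. Below, $c$ and $C$ denote small and large positive constants whose values may change.

**THEOREM 1.** *Fix $0<\nu<1$. There are constants $c$, $C$, $C_1$ and $k_0$, depending only on $\nu$, with the following property. Suppose that $N\geqslant4$ and $Ns\leqslant\min(cn/L,\,q^{1-\nu})$. Each statement below holds with probability $1-O(q^{-1})$, simultaneously for all $\lambda\in[C_1r_n,1]$ and all solutions of* (2).

(i) *For every model in $\mathcal G(s,N)$,*
$$|\hat\gamma^D-\gamma|_\infty\leqslant CN\lambda(1+N^{1/2}sr_n).$$

(ii) *For some model in $\mathcal G(s,N)$,*
$$|\hat\gamma^D-\gamma|_\infty\geqslant cNr_n(1+N^{1/2}sr_n).$$
*If $N^{1/2}sr_n\geqslant1$, this model can be chosen so that every nonzero coefficient is at least $\theta=N^{3/2}sr_n^2/k_0$, and yet one of them is estimated as exactly zero.*

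Within this range, the rate $Nr_n$ therefore holds uniformly if and only if $N^{1/2}sr_n=O(1)$. For bounded $N$, condition (7) is sharp apart from the difference between $o$ and $O$. When $N^{1/2}sr_n\to\infty$, the omitted coefficient is of larger order than $Nr_n$. Neither thresholding nor refitting on the selected variables can restore it, and a data-driven choice of $\lambda$ in the stated interval does not help.

For $N=4$ the design has unit variances. It consists of $k_0$ isolated covariates and one block with all correlations equal to $1/2$. Moving coefficient mass within the block leaves the ℓ₁ norm unchanged and has little effect on the constraints. The program can therefore move mass of order $s\lambda$ to those members of the block whose chance correlation with the isolated covariates is of order $r_n$. These members then stand in for an isolated effect of order $s\lambda r_n$, which the program deletes to lower its objective.

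The lasso pays for such moves through its squared error loss.

**THEOREM 2.** *Let $\hat\gamma^L$ minimize $(2n)^{-1}\sum_k(y_k-x_k^{\mathrm T}\beta)^2+\lambda|\beta|_1$, with $\lambda=C_1r_n$ and $C_1$ sufficiently large. If $NsL\leqslant cn$, then for every model in $\mathcal G(s,N)$ we have $|\hat\gamma^L-\gamma|_\infty\leqslant CNr_n$ with probability $1-O(q^{-1})$.*

Bounds of this type are due to Javanmard & Montanari (2018) and Bellec & Zhang (2022). We give a short proof because the comparison with Theorem 1 needs a version without an upper eigenvalue condition. As an example, take $N=4$, $q=n$ and $s\asymp n^{3/4}$. The Dantzig selector then has worst-case error of order $n^{-1/4}\log n$, against $(\log n/n)^{1/2}$ for the lasso.

### 3·2. *Rates of the sequential estimator*

We return to general $p$ and drop normality. Constants now depend only on $K$ and on the constants in the tuning parameters. Put $T_n=1+\lceil\log_2\log_2n\rceil$.

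**THEOREM 3.** *Suppose that Conditions* 1–3 *hold, that $\lambda=C_1r_n$ with $C_1$ sufficiently large, and that*
$$\rho_n=T^3L^4(1+Ns_*)/n\leqslant c.\tag{8}$$
*Then, with probability $1-O\{(pq)^{-1}\}$, all the programs* (4) *are feasible, $\|\hat\Gamma-\Gamma_0\|_{L_\infty}\leqslant CNs_*r_n$, and*
$$|(\hat\Gamma-\Gamma_0)\Sigma_x|_\infty\leqslant Cr_n\bigl\{1+Ns_*r_n(C\rho_n)^{2^{T-1}-1}\bigr\}.\tag{9}$$
*If $T=T_n$, then on the same event*
$$|(\hat\Gamma-\Gamma_0)\Sigma_x|_\infty\leqslant Cr_n,\qquad|\hat\Gamma-\Gamma_0|_\infty\leqslant CNr_n,\qquad p^{-1}\|\hat\Gamma-\Gamma_0\|_F^2\leqslant Cs(Nr_n)^{2-\delta}.\tag{10}$$

These are the rates in Theorems 1 and 2 of Cai et al. (2013), with (8) in place of (7). Apart from logarithmic factors, the permitted size of $Ns_*$ rises from $n^{1/2}$ to $n$. Thresholding at the elementwise bound in (10) recovers the support and signs of $\Gamma_0$ whenever its nonzero entries exceed twice that bound.

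A few steps give most of the gain. By (9), again apart from logarithmic factors, $T$ steps attain the rate $Nr_n$ for $Ns_*\leqslant n^{1-2^{-T}}$. Two steps reach $n^{3/4}$ and three reach $n^{7/8}$.

The factor $N$ cannot in general be removed. For Gaussian designs with bounded spectrum, $p=1$ and $s\leqslant c\min(q^{0.49},n/L)$, Proposition 4.2 of Javanmard & Montanari (2018) gives a minimax lower bound of order $\min(sr_n^2,Nr_n)$ for one coefficient. This matches (10) when $sr_n\geqslant N$. The next result shows that (8) is also optimal up to logarithmic factors.

**THEOREM 4.** *Let $p=1$, $\delta=0$, $N\geqslant1$ and $s\leqslant q$, and suppose that $Ns\geqslant2n$. For every estimator $\hat\gamma$ and every finite $R$, the supremum of $\mathrm{pr}(|\hat\gamma-\gamma|_\infty>R)$ over models satisfying Conditions* 1–3 *with $K=2$ is at least $1/2$.*

## 4. Precision matrix estimation and graph selection

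Write $\Omega_0=(\omega_{ij})$ and $\sigma_{ii}=\mathrm{var}(z_i)$. The following condition is implied by Conditions 1 and 3 of Cai et al. (2013).

*Condition* 4. We have $\|\Omega_0\|_{L_\infty}\leqslant M$ and $\max_i\sum_j|\omega_{ij}|^{\delta'}\leqslant s'$ for some $0\leqslant\delta'<1$. Moreover, $\|z_i\|_{\psi_2}\leqslant K\sigma_{ii}^{1/2}$, $\|(\Omega_0z)_j\|_{\psi_2}\leqslant K\omega_{jj}^{1/2}$ and $\sigma_{ii}\omega_{jj}\leqslant K^2$ for all $i$ and $j$.

In §2·3 take $T=T_n$, and let $t_n=CNr_n$ be the elementwise bound (10) for the first quarter of the sample.

**THEOREM 5.** *Suppose that Conditions* 1–4 *and* (8) *hold with $\delta=0$, that $M^2sL\leqslant n$, and that every nonzero entry of $\Gamma_0$ exceeds $2t_n$ in absolute value. Let $\tau_n=C_2r_n$ with $C_2$ sufficiently large. Then, with probability $1-O\{(pq)^{-1}\}$,*
$$|\hat\Omega-\Omega_0|_\infty\leqslant2M\tau_n,\qquad\|\hat\Omega-\Omega_0\|_2\leqslant4s'(2M\tau_n)^{1-\delta'}.$$
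*If the nonzero entries of $\Omega_0$ exceed $4M\tau_n$ in absolute value, thresholding $\hat\Omega$ at $2M\tau_n$ recovers the graph and the signs of its edges on the same event.*

These are the rates that Cai et al. (2013) obtain under $s\leqslant C(1+M)^{-1}N^{-2}r_n^{-1}$, and that (6) attains when $\Gamma_0$ is known. For bounded $M$ and $N$, Theorem 5 allows nearly linear sparsity. The price is the minimum signal condition on $\Gamma_0$, which they use only to recover the support of $\Gamma_0$. By Theorem 1, that condition would not ensure correct selection if (2) were used as the first stage.

## 5. Extension

The proof of Theorem 3 uses the independence of $x$ and $z$ only through $E(xz^{\mathrm T})=0$. The theorem therefore applies to heteroscedastic or nonlinear regressions, such as those produced by interactions between markers, provided that the best linear predictor and its residual satisfy Conditions 1 and 2.

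We have not shown that the exponent $1-2^{-T}$ is sharp for $T\geqslant2$, and we have not optimized the power of $L$ in (8). The design in Theorem 1 has one large eigenvalue, so the theorem does not decide whether (2) can fail for Gaussian designs with bounded spectrum.

## Appendix

### *Proofs of the theorems*

Write $\Sigma=\Sigma_x$ and $\|h\|=(h^{\mathrm T}\Sigma h)^{1/2}$. Condition 3 gives $|h|_2\leqslant N^{1/2}\|h\|$. Besides Bernstein's inequality and standard Gaussian tail bounds, we use two published results.

**LEMMA A1** (Raskutti et al., 2010, Theorem 1). *Let $S$ be the second-moment matrix of $n$ independent $N(0,\Sigma)$ vectors in $\mathbb R^q$, with $\max_j\Sigma_{jj}\leqslant1$. With probability at least $1-Ce^{-cn}$, for all $h$,*
$$(h^{\mathrm T}Sh)^{1/2}\geqslant\|h\|/4-9(\log q/n)^{1/2}|h|_1.$$

**LEMMA A2** (Brugiapaglia et al., 2021, Theorem 1.1). *There are absolute constants $a_0<1$, $a_1$ and $a_2$ such that the following holds. Let $S$ be the second-moment matrix of $m$ independent copies of $x\in\mathbb R^q$, where $|x|_\infty\leqslant R$. Let $\mathcal F\subset\{f:|f|_1\leqslant b\}$ and $0<\vartheta<a_0$, and suppose that*
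$$m\geqslant a_1R^2b^2\vartheta^{-2}\log(eq)\log^2(R^2b^2/\vartheta).$$
*Then, with probability at least $1-2\exp\{-\vartheta^2m/(Rb)^2\}$,*
$$\sup_{f\in\mathcal F}|f^{\mathrm T}Sf-E(f^{\mathrm T}x)^2|\leqslant a_2\vartheta\Bigl\{1+\sup_{f\in\mathcal F}E(f^{\mathrm T}x)^2\Bigr\}.$$

We need the following consequence of Lemma A2.

**LEMMA A3.** *Assume Condition* 1. *Let $H$ be the second-moment matrix of a batch of size $m\leqslant n$, minus $\Sigma$, where $L^4\leqslant cm$. Let $\kappa\geqslant C(L^4/m)^{1/2}$ and put $\phi(h)=\kappa\|h\|+\kappa^2|h|_1$. With probability $1-O\{(pq)^{-3}\}$, we have $|H|_\infty\leqslant C(L/m)^{1/2}$ and*
$$|u^{\mathrm T}Hh|\leqslant\kappa\|u\|\,|h|_1+|u|_1\phi(h)\quad\text{for all }u,h.\tag{A1}$$
*For each fixed $h$, with the same probability,*
$$|Hh|_\infty\leqslant\phi(h).\tag{A2}$$

*Proof.* The bound on $|H|_\infty$ is Bernstein's inequality. Put $R=3KL^{1/2}$, so that $\mathrm{pr}(|x|_\infty>R)\leqslant2(pq)^{-8}$. Replacing $x$ by $xI(|x|_\infty\leqslant R)$ leaves the batch unchanged with the required probability. It does not increase $E(h^{\mathrm T}x)^2$, and it changes each entry of $\Sigma$ by at most $C/n$, which the terms in $\kappa^2$ absorb. We may thus assume that $|x|_\infty\leqslant R$.

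The variable $x_jx^{\mathrm T}h$ is bounded by $R^2|h|_1$ and has variance at most $R^2\|h\|^2$. Bernstein's inequality and a union bound over $j$ give (A2).

Let $\kappa_0=C'(L^4/m)^{1/2}$ with $C'$ large. For each $b\in\{1,2,4,\ldots\}$ with $b\kappa_0<a_0$, apply Lemma A2 with $\vartheta=b\kappa_0$ and $\mathcal F=\{f:|f|_1\leqslant b,\ \|f\|\leqslant K\}$. The sample size condition holds because $1\leqslant R^2b^2/\vartheta\leqslant Cn$. There are $O(L)$ values of $b$, each with failure probability at most $2(pq)^{-4}$.

Given $h$ with $|h|_1=1$, take the largest such $b$ with $b\|h\|\leqslant K$; the value $b=1$ qualifies. Then $|h^{\mathrm T}Hh|\leqslant C\kappa_0/b$, and maximality gives $1/b\leqslant C(\|h\|+\kappa_0)$. By homogeneity,
$$|h^{\mathrm T}Hh|\leqslant C(\kappa_0\|h\|\,|h|_1+\kappa_0^2|h|_1^2)\quad\text{for all }h.$$
For (A1), normalize so that $|u|_1=|h|_1=1$ and apply this inequality to $u+h$ and $u-h$. □

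*Proof of Theorem* 1. Let $X$ be the $n\times q$ design matrix, with columns $X_j$, and let $Z$ be the vector of errors. Put $H=S-\Sigma$ and $\zeta=X^{\mathrm T}Z/n$. The entries of $\Sigma^{-1}x$ are Gaussian with variance at most $N$. Hence, with probability $1-O(q^{-1})$, the conclusion of Lemma A1 holds and
$$|\zeta|_\infty\leqslant C_1r_n/2\leqslant\lambda/2,\qquad|H|_\infty\leqslant Cr_n,\qquad|\Sigma^{-1}H|_\infty\leqslant CN^{1/2}r_n.$$
None of the events in this proof depends on $\lambda$.

Let $h=\hat\gamma^D-\gamma$. Since $\gamma$ is feasible, $|Sh|_\infty\leqslant2\lambda$, and the ℓ₁ norm of $h$ off the support of $\gamma$ is at most its ℓ₁ norm on the support. In particular $|h|_1\leqslant4(Ns)^{1/2}\|h\|$. As $Nsr_n^2\leqslant c$, Lemma A1 yields $\|h\|^2/64\leqslant h^{\mathrm T}Sh\leqslant2\lambda|h|_1$. Therefore, with absolute constants,
$$|h|_1\leqslant CNs\lambda,\qquad\|h\|^2+h^{\mathrm T}Sh\leqslant CNs\lambda^2,\qquad|\Sigma h|_\infty\leqslant C\lambda(1+Nsr_n).\tag{A3}$$
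Part (i) follows from $h=\Sigma^{-1}Sh-\Sigma^{-1}Hh$.

For part (ii), suppose first that $N^{1/2}sr_n<1$. Take $\Sigma=I/N$ and $\gamma=Ne_1$, where $e_j$ is the $j$th unit vector. With the required probability $|Se_1|_\infty\leqslant2/N$, so $N(1-\lambda/4)e_1$ is feasible. Hence $|h_1|\geqslant N\lambda/4$, which suffices.

Now suppose that $N^{1/2}sr_n\geqslant1$. Together with $Nsr_n^2\leqslant c$, this gives $s\geqslant1/c$. We shall choose $k_0$ first and $c$ afterwards, so we may assume that $s\geqslant2k_0$ and that $s$, $n$ and $q$ are large.

*The model.* Let $a=4/N$, and put $D_j=a$ for $j\leqslant s$ and $D_j=1$ for $j>s$. With $f,g_1,\ldots,g_q$ independent $N(0,I_n)$ vectors, set
$$X_j=a^{1/2}g_j\quad(j\leqslant k_0),\qquad X_j=2^{-1/2}(f+D_j^{1/2}g_j)\quad(j>k_0).$$
Let $\gamma_j=\theta$ for $j\leqslant k_0$, $\gamma_j=N$ for $k_0<j\leqslant s$, and $\gamma_j=0$ otherwise. Here $\theta\leqslant N$.

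With $D=\mathrm{diag}(D_j:j>k_0)$, the second block of $\Sigma$ is $V=(D+\mathbf 1\mathbf 1^{\mathrm T})/2$, and
$$V^{-1}=2\Bigl(D^{-1}-\frac{D^{-1}\mathbf 1\mathbf 1^{\mathrm T}D^{-1}}{1+\mathrm{tr}\,D^{-1}}\Bigr),\qquad V^{-1}\mathbf 1=\frac{2D^{-1}\mathbf 1}{1+\mathrm{tr}\,D^{-1}}.$$
Thus $\|\Sigma^{-1}\|_{L_\infty}\leqslant4/a=N$, and the model belongs to $\mathcal G(s,N)$. Also $|V^{-1}\mathbf 1|_1\leqslant2$, so (A3) gives
$$\Bigl|\sum_{j>k_0}h_j\Bigr|\leqslant2|\Sigma h|_\infty\leqslant C\lambda(1+Nsr_n).\tag{A4}$$

*A feasible point for each sign pattern.* Let $W=(X_1,\ldots,X_{k_0})$, and let $P$ be the projection onto its column space. Fix $\epsilon\in\{-1,1\}^{k_0}$ and put $\alpha=W(W^{\mathrm T}W)^{-1}\epsilon$. Each bound below fails with probability $O(q^{-1})$, and we take a union bound over the $2^{k_0}$ values of $\epsilon$. Since $\|W\|_2^2\leqslant4an$, we have $|\alpha|_2^2\geqslant k_0N/(16n)$.

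Given $W$, the variables $\xi_j=\alpha^{\mathrm T}g_j/|\alpha|_2$ $(j>k_0)$ are independent and standard normal. They are also independent of $f$ and of all the vectors $(I-P)g_j$. Let $m=\lceil(s-k_0)/a\rceil$, so that $Ns/8\leqslant m\leqslant Ns/2$. Let $J$ contain the $m$ indices $j>s$ with the largest $\xi_j$.

A standard normal variable exceeds $(\nu L)^{1/2}$ with probability at least $q^{-2\nu/3}$. There are at least $q/2$ candidates and $m\leqslant q^{1-\nu}$. The binomial Chernoff bound therefore gives $\min_{j\in J}\xi_j\geqslant(\nu L)^{1/2}$.

Define $v_j=1$ for $j\in J$, $v_j=-m/(s-k_0)$ for $k_0<j\leqslant s$, and $v_j=0$ otherwise. Then
$$\sum_jv_j=0,\qquad D_j|v_j|\leqslant2,\qquad\sum_jD_jv_j^2\leqslant3m,\qquad Xv=2^{-1/2}\sum_jD_j^{1/2}v_jg_j.$$
The sum $\sum_{k_0<j\leqslant s}D_j^{1/2}v_j\xi_j$ is centred normal with variance at most $2m$. Its absolute value is thus at most $2(mL)^{1/2}\leqslant m(\nu L)^{1/2}/2$. It follows that, for an absolute constant $c_0>0$,
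$$\alpha^{\mathrm T}Xv\geqslant2^{-3/2}|\alpha|_2\,m(\nu L)^{1/2}\geqslant c_0(\nu k_0)^{1/2}N^{3/2}sr_n.\tag{A5}$$

Let $w$ agree with $v$ in the coordinates $j>k_0$, and let its first $k_0$ coordinates be $-(W^{\mathrm T}W)^{-1}W^{\mathrm T}Xv$. Then
$$Xw=(I-P)Xv,\qquad\sum_{j\leqslant k_0}\epsilon_jw_j=-\alpha^{\mathrm T}Xv.$$
So $n(Sw)_j=X_j^{\mathrm T}(I-P)Xv$, which vanishes for $j\leqslant k_0$. For $j>k_0$, condition on $W$ and the $\xi$'s, which determine $v$. Then $n(Sw)_j$ is a sum of $n-k_0$ independent products of centred Gaussian pairs, with variances at most $1$ and $3m/2$ and covariance $D_jv_j/2$. By Bernstein's inequality,
$$|Sw|_\infty\leqslant1+Cm^{1/2}r_n\leqslant2.$$
Hence $\beta=\gamma+\lambda w/4$ is feasible in (2). Because $|v_j|\leqslant N/2$ and $\lambda\leqslant1$, we have $\beta_j\geqslant0$ for $j>k_0$, and so $\sum_{j>k_0}|\beta_j|=\sum_{j>k_0}\gamma_j$.

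*Conclusion.* Suppose that none of the first $k_0$ coordinates of $\hat\gamma^D$ is zero. Let $\epsilon$ be their signs and $\beta$ the corresponding feasible point. For small $t>0$, the point $(1-t)\hat\gamma^D+t\beta$ is feasible and has the same signs in those coordinates. Its ℓ₁ norm is at most
$$(1-t)|\hat\gamma^D|_1+t\Bigl(\sum_{j\leqslant k_0}\epsilon_j\beta_j+\sum_{j>k_0}\gamma_j\Bigr).$$
Optimality of $\hat\gamma^D$ now implies that
$$\sum_{j>k_0}\hat\gamma^D_j\leqslant|\hat\gamma^D|_1\leqslant k_0\theta-\frac\lambda4\alpha^{\mathrm T}Xv+\sum_{j>k_0}\gamma_j.$$
By (A4) and (A5),
$$\frac{c_0}4(\nu k_0)^{1/2}N^{3/2}sr_n\lambda\leqslant k_0\theta+C\lambda(1+Nsr_n)\leqslant C'N^{3/2}sr_n\lambda,$$
where $C'$ is absolute. This is false once $k_0>16C'^2/(c_0^2\nu)$. Hence $\hat\gamma^D_j=0$ for some $j\leqslant k_0$, and $|h|_\infty\geqslant\theta$. □

*Proof of Theorem* 2. Let $h=\hat\gamma^L-\gamma$ and $\hat Z=Z-Xh$. The optimality conditions give $|X^{\mathrm T}\hat Z|_\infty\leqslant n\lambda$, and the usual cone inequality gives $|h|_1\leqslant4(Ns)^{1/2}\|h\|$. So (A3) holds for the lasso as well. For small $c$, with the required probability,
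$$\|h\|\leqslant1,\qquad Z^{\mathrm T}\hat Z\geqslant n/2,\qquad|\hat Z|_2\leqslant2n^{1/2}.$$
In particular $|h|_\infty\leqslant N^{1/2}$.

Fix $j$, and put $u=X\Sigma^{-1}e_j$ and $\omega=(\Sigma^{-1})_{jj}\leqslant N$. As in Javanmard & Montanari (2018), we use the facts that $u\sim N(0,\omega I_n)$ is independent of the other columns $X_{-j}$, and that $X_j-u/\omega$ is a fixed linear combination of those columns.

Let $Y$ be the response vector, and let $\hat Z(t)$ be the lasso residual from regressing $Y-(\gamma_j+t)X_j$ on $X_{-j}$. Then $\hat Z(h_j)=\hat Z$. A lasso residual is the projection of the response onto a convex set determined by the design, so $|\hat Z(t)-\hat Z(t')|_2\leqslant|t-t'|\,|X_j|_2$.

For fixed $t$, the residual $\hat Z(t)$ is a function of $X_{-j}$ and $Z-tu/\omega$. The Gaussian vector $u+tZ$ is uncorrelated with both, and hence independent of $\hat Z(t)$. A union bound gives
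$$|(u+tZ)^{\mathrm T}\hat Z(t)|\leqslant C(NL)^{1/2}|\hat Z(t)|_2$$
for all $j$ and all $t$ in a grid of mesh $n^{-2}$ on $[-N^{1/2},N^{1/2}]$.

With the required probability, $|X_j|_2$, $|Z|_2$ and $N^{-1/2}|u|_2$ are at most $2n^{1/2}$. Since $1\leqslant N\leqslant n$, passing from the nearest grid point to $h_j$ changes each side by $O(1)$. Consequently
$$n|h_j|/2\leqslant|u^{\mathrm T}\hat Z|+C(NLn)^{1/2}\leqslant Nn\lambda+C(NLn)^{1/2}.\qquad\square$$

*Proof of Theorem* 3. Every batch has size at least $n/(6T)$, so Lemma A3 applies to each $H_t=S_t-\Sigma$ with $\kappa^2=CTL^4/n$. By (A1),
$$u^{\mathrm T}S_tu\geqslant\|u\|^2/2-3\kappa^2|u|_1^2\quad\text{for all }u.\tag{A6}$$

Fix a row. Put $\zeta_t=S_{xy,t}-S_t\gamma$ for $t=1,2$. Let $h_1=d_1-\gamma$ and $h_t=d_t$ for $t\geqslant2$, so that $\hat\gamma-\gamma=\sum_th_t$. With $\eta=\lambda/(3T)$, define the auxiliary vector
$$v_t\in\arg\min\{|v|_1:\ |H_th_t-\Sigma v|_\infty\leqslant\eta\}.$$
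Both $h_t$ and $v_t$ depend only on the first $t$ batches, so (A2) applies to them conditionally in batch $t+1$. By a union bound, with probability $1-O\{(pq)^{-1}\}$, the uniform bounds of Lemma A3 hold in every batch, and for every row and every $t<T$,
$$|\zeta_1|_\infty,\ |\zeta_2|_\infty\leqslant\lambda,\qquad|H_{t+1}h_t|_\infty\leqslant\phi(h_t),\qquad|H_{t+1}v_t|_\infty\leqslant\phi(v_t).\tag{A7}$$
The rest of the proof is deterministic.

*The first step.* The vector $\gamma$ is feasible, so $|d_1|_1\leqslant|\gamma|_1$ and $|S_1h_1|_\infty\leqslant2\lambda$. The set $J=\{j:|\gamma_j|>Nr_n\}$ has at most $s_*$ elements, and $|\gamma_{J^c}|_1\leqslant Ns_*r_n$. From these facts and (A6),
$$|h_1|_1\leqslant2(Ns_*)^{1/2}\|h_1\|+2Ns_*r_n,\qquad\|h_1\|^2\leqslant4\lambda|h_1|_1+6\kappa^2|h_1|_1^2.\tag{A8}$$
Since $Ns_*\kappa^2$ is small by (8), it follows that $|h_1|_1\leqslant B_1$, where $B_1=CNs_*r_n$.

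Define $B_{t+1}=\kappa^2B_t^2/\eta$ and $\chi=\kappa^2B_1/\eta$. Then
$$\chi\leqslant C\rho_n/T\leqslant1/2,\qquad B_t=B_1\chi^{2^{t-1}-1}.$$
Let $\mathcal B_t=\{u:|u|_1\leqslant B_t,\ \|u\|^2\leqslant36\lambda B_t\}$. For small $c$, every $u\in\mathcal B_t$ satisfies
$$\phi(u)\leqslant6\kappa(\lambda B_1)^{1/2}+\kappa^2B_1=\eta\{6(3T\chi)^{1/2}+\chi\}\leqslant\eta/2.\tag{A9}$$
By (A8), $h_1\in\mathcal B_1$. Suppose that program $t<T$ is feasible and that $h_t\in\mathcal B_t$. We prove the same for $t+1$.

*A small correction exists.* By linear programming duality,
$$|v_t|_1=\max\{u^{\mathrm T}H_th_t-\eta|u|_1:\ |\Sigma u|_\infty\leqslant1\}.$$
Every $u$ in this set has $\|u\|^2\leqslant|u|_1$. Thus (A1) and (A9) give
$$|v_t|_1\leqslant\sup_u\bigl(\kappa B_t|u|_1^{1/2}-\eta|u|_1/2\bigr)\leqslant\kappa^2B_t^2/(2\eta)\leqslant B_{t+1}.$$

Next, for $G=\Sigma$ or $G=S_{t+1}$, we claim that
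$$|u|_1\leqslant B_{t+1}\ \text{ and }\ |Gu-H_th_t|_\infty\leqslant8\lambda\quad\text{imply}\quad u\in\mathcal B_{t+1}.\tag{A10}$$
Indeed, by (A1), (A6) and (A9),
$$\|u\|^2/2-3\kappa^2B_{t+1}^2\leqslant u^{\mathrm T}Gu\leqslant(8\lambda+\eta/2)B_{t+1}+\kappa B_t\|u\|.$$
Here $\kappa B_t\|u\|\leqslant\|u\|^2/4+\eta B_{t+1}$ and $\kappa^2B_{t+1}\leqslant\eta\leqslant\lambda/6$. Hence $\|u\|^2/4\leqslant9\lambda B_{t+1}$, which proves the claim. Taking $G=\Sigma$ shows that $v_t\in\mathcal B_{t+1}$.

*The correction is feasible on the next batch.* By (5), $b_{t+1}=H_th_t+w_t$, where
$$w_t=(b_t-S_td_t)-H_{t+1}h_t+(\zeta_2-\zeta_1)I(t=1).$$
We have $\lambda_2=3\lambda+6\eta$, and $\lambda_{t+1}=\lambda_t+3\eta$ for $t\geqslant2$. So (A7) and (A9) give $|w_t|_\infty\leqslant\lambda_{t+1}-2\eta$, and
$$|b_{t+1}-S_{t+1}v_t|_\infty\leqslant|w_t|_\infty+|H_th_t-\Sigma v_t|_\infty+|H_{t+1}v_t|_\infty\leqslant\lambda_{t+1}.$$
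Thus $v_t$ is feasible in program $t+1$, and $|h_{t+1}|_1\leqslant|v_t|_1\leqslant B_{t+1}$. Moreover,
$$|S_{t+1}h_{t+1}-H_th_t|_\infty\leqslant\lambda_{t+1}+|w_t|_\infty\leqslant8\lambda.$$
By (A10), $h_{t+1}\in\mathcal B_{t+1}$. This completes the induction.

*The final bounds.* First, $|\hat\gamma-\gamma|_1\leqslant\sum_tB_t\leqslant2B_1$. Next, (5) gives $b_T=\zeta_2-\sum_{t<T}S_{t+1}h_t$, and therefore
$$\Sigma(\hat\gamma-\gamma)=\zeta_2-(b_T-S_Td_T)-\sum_{t<T}H_{t+1}h_t-H_Th_T.$$
It follows that
$$|\Sigma(\hat\gamma-\gamma)|_\infty\leqslant\lambda+4\lambda+T\eta/2+CT^{1/2}r_nB_T.$$
Since $T^{1/2}\chi^{2^{T-1}-1}\leqslant(C\rho_n)^{2^{T-1}-1}$ for $T\geqslant2$, this proves (9).

If $T=T_n$ and $C\rho_n\leqslant1/2$, the last power is at most $2/n$, while $Ns_*r_n\leqslant n^{1/2}$ by (8). This gives the first bound in (10). The second follows from (3), and the third from $|u|_2^2\leqslant|u|_1|u|_\infty$. □

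*Proof of Theorem* 4. Let $z\sim N(0,1)$. Let $x$ be a vector of independent random signs with probability $1/N$, and zero otherwise, so that $\Sigma=I/N$. By Markov's inequality, with probability at least $1/2$ fewer than $s$ rows of $X$ are nonzero. On that event there is a unit vector $v=v(X)$, supported on the first $s$ coordinates, with $Xv=0$.

Give those coordinates of $\gamma$ independent $N(0,A^2)$ priors, and set the others to zero. On the event above, $v^{\mathrm T}\gamma$ is still $N(0,A^2)$ given the data. The inequality $|\hat\gamma-\gamma|_\infty\leqslant R$ implies $|v^{\mathrm T}(\hat\gamma-\gamma)|\leqslant s^{1/2}R$, which has conditional probability at most $s^{1/2}R/A$. Let $A\to\infty$. □

*Proof of Theorem* 5. By Theorem 3, the selected sets equal the true supports $A_1,\ldots,A_p$ with the required probability. It suffices to analyse the least squares fits on these fixed sets. Denote their row errors by $\tilde\Delta_i$ and $\check\Delta_i$, and the second-moment matrices of $x$ in the last three parts by $\tilde S$, $\check S$ and $\bar S$.

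An $s$-sparse vector satisfies $|h|_1\leqslant(Ns)^{1/2}\|h\|$. So by (A1) and (8), the quadratic form of each of these matrices lies between $\|h\|^2/2$ and $2\|h\|^2$ for all $s$-sparse $h$. Condition on covariates for which this holds.

Up to the factor $4/n$, the quantity $\tilde\Delta_i^{\mathrm T}\tilde S\tilde\Delta_i$ is a sum of at most $s$ squares of unit linear combinations of independent sub-Gaussian errors. A union bound gives $\max_i\|\tilde\Delta_i\|^2\leqslant Csr_n^2$, and the same holds for $\check\Delta_i$.

Let $\hat\Sigma_z$ be the average of $z_kz_k^{\mathrm T}$ over the fourth part, and let ave denote averaging over that part. Before symmetrization, the $(i,j)$ entry of $S_{yy}-\hat\Sigma_z$ is
$$-\mathrm{ave}(z_{kj}x_k^{\mathrm T}\tilde\Delta_i)-\mathrm{ave}(z_{ki}x_k^{\mathrm T}\check\Delta_j)+\tilde\Delta_i^{\mathrm T}\bar S\check\Delta_j.$$
Given the two fits, the first two terms are centred and sub-Gaussian with variance parameter $Csr_n^2/n$. Given $\tilde\Delta_i$, the last term is linear in the errors of the third part, with variance parameter at most
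$$\frac Cn\sup_{\mathrm{supp}(h)\subset A_j}\frac{(h^{\mathrm T}\bar S\tilde\Delta_i)^2}{h^{\mathrm T}\check Sh}\leqslant\frac{8C\|\tilde\Delta_i\|^2}{n}.$$
Hence $|S_{yy}-\hat\Sigma_z|_\infty\leqslant Cs^{1/2}r_n^2$. By Condition 4 and Bernstein's inequality, $|\hat\Sigma_z\Omega_0-I|_\infty\leqslant Cr_n$. Since $Ms^{1/2}r_n\leqslant1$, the matrix $\Omega_0$ is feasible in (6).

Program (6) separates over columns, so each column of $\hat\Omega_1$ has ℓ₁ norm at most that of the same column of $\Omega_0$. The identity
$$\hat\Omega_1-\Omega_0=(I-\Omega_0S_{yy})\hat\Omega_1+\Omega_0(S_{yy}\hat\Omega_1-I)$$
gives $|\hat\Omega_1-\Omega_0|_\infty\leqslant t$, where $t=2M\tau_n$. Passing to $\hat\Omega$ preserves this bound and does not increase any column norm.

For a column $\omega$ of $\Omega_0$ with estimate $\hat\omega$, let $J=\{j:|\omega_j|>t\}$. Because $|\hat\omega|_1\leqslant|\omega|_1$,
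$$|\hat\omega-\omega|_1\leqslant2t|J|+2|\omega_{J^c}|_1\leqslant4s't^{1-\delta'}.$$
The spectral norm of a symmetric matrix is at most its largest column ℓ₁ norm, which proves the second bound. The claim about thresholding follows from the first. □
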